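# Quasi-Deterministic DecPOMDPs: Undecidability and the Best Computable Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies teams of $n$ agents that control a deterministic finite system, each agent independently reading the whole state with probability at least $\theta$ at every step. With one agent, the optimal probability of reaching a goal can be approximated to any precision. We prove that this is undecidable with two agents, for every rational $\theta\in(1/2,1)$. We also determine the best computable approximation ratio up to a polynomial factor. Trusting the first observation and ignoring all later ones guarantees a fraction $\theta^n$ of the optimum, and no algorithm guarantees more than $O(n^{11}(1-\theta)^{-6})\,\theta^n$. For discounted rewards, beating the same ratio is NEXP-hard. The proof builds a deterministic system that forces its agents to keep converting their sensor errors into transition noise.

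**Keywords:** decentralized control, deterministic dynamics, noisy sensors, inapproximability

## 1. INTRODUCTION

Planning in a known deterministic system is a graph search. With random transitions and partial observation, the optimal probability of reaching a goal cannot even be approximated [4, 13]. With several agents, finite-horizon planning is already NEXP-complete [1], and almost-sure reachability is undecidable [11]. All these reductions use random transitions, which supply new hidden information throughout a run.

This has motivated models without such a supply. Littman [12] and Bonet [3] studied POMDPs with deterministic transitions and observations, and You et al. [18] studied their decentralized version. Besse and Chaib-draa [2] kept the transitions deterministic and allowed noisy sensors, obtaining QDET-POMDPs and QDET-DEC-POMDPs. Their proposal is that sufficiently accurate sensors identify the state after a bounded number of steps, after which the agents can act as under full observation. They argued that this carries over from one agent to a team, placing infinite-horizon approximation in PSPACE.

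For one agent, determinism does help. Fijalkow et al. [9] recently proved that reachability values are approximable in a class that contains all QDET-POMDPs. To our knowledge, the question for teams had not been settled.

We settle it under the strongest observability assumption of [2], in which every agent reads the entire state correctly with probability at least $\theta$. Put $\delta=1-\theta$ and

$$\Gamma(n,\theta)=\min\left\{1-c_n\delta^2,\;\; C\,n^{11}\delta^{-6}\,\theta^n\right\},\tag{1}$$

where $C$ is an absolute constant and $c_n>0$ depends only on $n$. For every $n\ge2$ and every rational $\theta\in(1/2,1)$, we prove the following.

- No algorithm distinguishes goal problems of value $1$ from those of value at most $\Gamma(n,\theta)$.
- The ratio $\theta^n$ is achievable in polynomial time. It is therefore the best computable ratio, up to a factor polynomial in $n$ and $1/\delta$.
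- For discounted rewards, any fixed ratio above $\Gamma(n,\theta)$ is NEXP-hard to achieve, even if every reading is possible in every state.

The difficulty is that the system cannot toss coins, and cooperating agents have every reason to stop tossing them on its behalf. Our system makes each agent authenticate its sensor errors with a key, and it builds the next keys from the errors just reported.

Several ingredients are borrowed. The authentication code is the polynomial scheme of [7], in the tradition of Wegman and Carter [17]. Letting untrusted parties supply each other's seeds resembles unbounded quantum randomness expansion [5]. Finite-state verification with two provers goes back to Feige and Shamir [8]. Unlike in these settings, our keys are not secret, since the agents usually see the verifier's whole state. The new step is to show that authentication still binds them over an infinite horizon, and that they escape with probability little more than $\theta^n$.

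Section 2 gives two motivating examples and Section 3 defines the model. Section 4 proves the main simulation theorem, and Section 5 derives the complexity results. Section 6 discusses their scope.

## 2. EXAMPLES

The following examples explain why a team differs from a single agent. They are not used in the proofs.

**Shared load.** A lone robot with exact actuators knows the actions it has taken. Its only unknown is the initial state, and every reading is evidence about that unknown. Now let two robots move one load. A sensor error of the first robot changes its action and hence the load's position. The second robot faces a new unknown, and its reaction may create another one for the first.

**Echo.** The state is $x\in\mathbb Z_3$, and each of two agents reads either $x$ or $x+1$. Each must announce $x$ or $x+1$, or the team loses. The next state is the sum of the two offsets between announcement and state. If an agent reads $z$ and cannot exclude either of the states $z$ and $z-1$, its only safe announcement is $z$. The offsets are then the sensor errors, so the next state is random again.

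## 3. MODEL AND VARIANTS

**DEFINITION 1.** *A $\theta$-observable QDET-DEC-POMDP with $n$ agents consists of:*

- *a finite state set $\mathcal S$ and an initial distribution $\boldsymbol b^0$;*
- *finite action sets $\mathcal A_i$, with product $\mathcal A$;*
- *a transition map $\mathcal T:\mathcal S\times\mathcal A\to\mathcal S$;*
- *for each agent $i$ and state $s$, a distribution $\mathcal O_i(\cdot\mid s)$ on $\mathcal S$ with $\mathcal O_i(s\mid s)\ge\theta>1/2$;*
- *a reward $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$.*

*At each time $t\ge0$, the agents independently receive readings $z_{i,t}\sim\mathcal O_i(\cdot\mid s_t)$. Each then acts as a function of its own readings so far.*

These models are enough-observable in the sense of [2]. All data are rational and given by explicit tables. Randomized policies, even with shared randomness, are mixtures of deterministic ones and do not increase the value. In [2] the first action precedes the first reading. Our hardness results transfer to that convention by adding an initial step in which actions are ignored.

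### Optimality Criteria and Variants

The normalized **discounted value** is

$$V_\gamma=\sup_\pi\ \mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathcal R(s_t,a_t)\Big].$$

A **goal model** has an absorbing state $\mathsf{win}$ with reward $1$, and reward $0$ elsewhere. Its value $V$ is the supremum of the probability of reaching $\mathsf{win}$. In such a model $V_\gamma\le V=\lim_{\gamma\to1}V_\gamma$, and $V$ is also the optimal long-run average reward. Our undecidability result therefore covers all three undiscounted criteria.

A model is **positive** if $\mathcal O_i(z\mid s)>0$ for all $i,z,s$. The **underlying MMDP** of a model is the same system with perfect sensors.

## 4. THEORETICAL ANALYSIS

We show that a quasi-deterministic model can hold its agents to a test that needs private random coins.

### 4.1 Tests

**DEFINITION 2.** *A test consists of a finite set $Q$, an initial state $q_0\in Q$, a finite alphabet $\Sigma$, and a map*

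$$\Delta:Q\times(\Sigma\times\{0,1\})^2\to Q\cup\{\mathsf{acc},\mathsf{rej},\mathsf{idle}\}.$$

*In each round, each of two players tosses a private fair coin and writes a letter. A strategy gives this letter as a function of the player's own coins so far. The state is updated by applying $\Delta$ to the two letters and coins. The test ends when the state leaves $Q$.*

*For given strategies, let $\mathrm{acc}_r$ and $\mathrm{rej}_r$ be the probabilities of ending in $\mathsf{acc}$ and in $\mathsf{rej}$ at round $r$. The test is sound if $\mathrm{acc}_r\le\mathrm{rej}_r$ for all strategies and all $r$.*

**THEOREM 1.** *Fix $n\ge2$ and a rational $\theta\in(1/2,1)$. From a test, one can compute in polynomial time an integer $K$ and a $\theta$-observable goal model with $n$ agents such that:*

1. *If some strategies always end the test at round $r$, with $\mathrm{acc}_r>0$, then some policy wins with probability $\big(\mathrm{acc}_r/(\mathrm{acc}_r+\mathrm{rej}_r)\big)^K$. If $\mathrm{rej}_r=0$, its expected time to win is at most $K(r+2)(2/\delta)^{nr}/\mathrm{acc}_r$.*
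2. *If the test is sound, then $V\le\Gamma(n,\theta)$.*

The proof occupies the rest of this section and Appendix A.

### 4.2 The construction

Let $d=2n+2$, and choose a prime $p$ with $n^2d\le p\le2n^2d$. Write $\mathbb F=\mathbb F_p$.

**Keys and certificates.** A *key* is a pair $(u,v)\in\mathbb F^2$. A *message* is a pair $m=(y,c)$ in $M=\mathbb F^{2n}\times\{0,1\}$, with *vector* $y$ and *coin* $c$. There is also an empty message $\varnothing$, whose vector is $0$. Define

$$P_\varnothing(u)=0,\qquad P_{(y,c)}(u)=\sum_{j=1}^{2n}y_ju^j+c\,u^{2n+1}+u^{2n+2}.$$

A *certificate* is a pair $(m,g)\in(M\cup\{\varnothing\})\times\mathbb F$. It is *valid* for the key $(u,v)$ if $g=v+P_m(u)$. Distinct certificates give distinct polynomials $g-P_m$ of degree at most $d$. Hence:

> **(★)** Every certificate is valid for exactly $p$ keys. Two distinct certificates are both valid for at most $d\le p/2$ keys.

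**States.** A *working state* is a triple $(x,q,k)$, where

- $x=(x_1,\dots,x_n)\in\mathbb F^{2n}$ lists one key $x_i=(u_i,v_i)$ per agent;
- $q\in Q\cup\{\mathsf{idle},\mathsf{acc}\}$ is the control state;
- $k\in\{0,\dots,K-1\}$ is a counter.

There are also absorbing states $\mathsf{win}$ and $\mathsf{lose}$. Finally, there is an absorbing *display state* for each certificate with a nonempty message. Display states serve only as readings. Initially $x$ is uniform, $q=\mathsf{idle}$ and $k=0$.

**Actions and transitions.** An action consists of a certificate, a letter of $\Sigma$ and a start bit. In a working state, if some agent submits a certificate that is invalid for its key, the next state is $\mathsf{lose}$. Otherwise the next key list is the sum of the $n$ submitted vectors, and the control state changes as follows.

- From $\mathsf{idle}$, it moves to $q_0$ if agent 1 sets its start bit, and otherwise stays $\mathsf{idle}$.
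- From $q\in Q$, it moves to $\mathsf{idle}$ if any submitted message is empty. Otherwise $\Delta$ is applied to the letters and coins submitted by agents 1 and 2. The outcome $\mathsf{rej}$ leads to $\mathsf{lose}$.
- From $\mathsf{acc}$, it moves to $\mathsf{idle}$ and the counter increases by one. If the counter would reach $K$, the next state is $\mathsf{win}$.

The counter changes in no other case. Working states with $(q,k)=(\mathsf{acc},K-1)$ are called *final*.

**Sensors.** Let $\beta=\delta(1-1/n)\ge\delta/2$. In a working state, agent $i$ reads:

- with probability $\theta$, the true state;
- with probability $\delta/n$, a uniformly random working state with the same counter and the same $v_i$;
- with probability $\beta$, the display state $(m,\,v_i+P_m(u_i))$, with $m$ uniform in $M$.

Readings of the last kind are called *blind*. In all other states the sensors are perfect. The model satisfies Definition 1.

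The *honest certificate* for a display state is the certificate displayed. For a working state, agent $i$'s honest certificate is $(\varnothing,v_i)$, with $v_i$ taken from the reading. The honest certificate of an actual reading is always valid. An agent *lies* if the true state is working and it submits any other certificate.

It remains to choose $K$. Set

$$\mu=\min\Big\{\frac{\beta}{|M|},\ \frac{\delta}{n\,p^{2n-1}(|Q|+2)}\Big\},\qquad \kappa=\frac{\mu}{p^2}\min\Big\{\frac{\beta}{|M|},\ \frac{\beta^2}{8}\Big\},$$

$$K=\big\lceil 2\theta^{-n}(5+4n/\kappa)\big\rceil .$$

For fixed $n$ and $\theta$ we have $K=O(|Q|)$, so the construction takes polynomial time.

**PROOF OF THEOREM 1, PART 1.** All agents submit honest certificates. Divide time into blocks of $r+2$ steps. Agent 1 sets its start bit only at the first step of each block. During the next $r$ steps, agents 1 and 2 follow the given strategies, using the coins in their blind readings (and coin $0$ for any other reading).

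If all $nr$ readings in these steps are blind, the test runs to its end. Otherwise it is abandoned without loss. In either case the control state is $\mathsf{idle}$ at the start of the next block, unless the team has won or lost. Whatever the past, a block thus produces an acceptance with probability $\beta^{nr}\mathrm{acc}_r$ and a rejection with probability $\beta^{nr}\mathrm{rej}_r$. The team wins exactly when $K$ acceptances come before any rejection. Both claims follow. □

### 4.3 The price of lying

Fix any deterministic joint policy. Let $\mathcal F_t$ be generated by $s_0$ and all readings before time $t$. It determines $s_t$. It also determines agent $i$'s *rule* $f_{i,t}$, the map from its reading at time $t$ to the certificate it submits. Rules play the role of the prescriptions in [14]. We use two facts repeatedly:

- given $\mathcal F_t$, the readings at time $t$ are independent;
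- the rule $f_{i,t+1}$ is determined by $\mathcal F_t$ and $z_{i,t}$.

The analysis has three parameters $\eta,L,\sigma$. Each of the following settings gives one of the two bounds in (1).

| Setting | $\eta$ | $L$ | $\sigma$ |
|---|---|---|---|
| I ($n\ge2$) | $1/\lvert M\rvert$ | $1$ | $\beta/\lvert M\rvert$ |
| II ($n\ge8$) | $1/n$ | an integer in $[1,n-2]$ | $\beta^2/8$ |

Given a key and a message $m\in M$, let $w$ be the unique certificate with message $m$ that is valid for the key. A rule $f$ *copies* this key–message pair if $f(w)=w$. It *forges* the pair if $f(w)\ne w$ and $f(w)$ is valid for the key. Otherwise it *fails* on the pair.

A key is *weak* for $f$ if $f$ forges it with at least $\eta|M|$ messages. Let $W(f)$ be the set of weak keys.

**LEMMA 2.** *For every rule $f$, the fraction of keys that are weak is at most $d/(\eta p)$. If $W(f)\neq\emptyset$, then $f$ fails on at least a fraction $\eta/(2p)$ of all key–message pairs.*

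PROOF. There are $|M|p$ certificates with nonempty messages. By (★), each accounts for at most $d$ forged pairs. Thus $|W(f)|\,\eta|M|\le|M|pd$, which is the first claim.

If a weak key exists, $f$ changes at least $\eta|M|$ of these certificates. By (★), each changed certificate accounts for at least $p/2$ failed pairs. There are $|M|p^2$ pairs in all. □

Agent $i$ is *unlocked* at time $t$ if $s_t$ is working and its key lies in $W(f_{i,t})$. Otherwise it is *locked*. Let $\ell_t$ be the number of unlocked agents, and define the *escape time*

$$J=\inf\{t:\ell_t\ge L\}.$$

Call $t$ *regular* if $t<J$ and $s_t$ is working and not final. This event belongs to $\mathcal F_t$. If $s_{t+1}$ is working and $t+1\le J$, then $t$ is regular.

Let $D_t$ be the event that $s_t$ is working and $s_{t+1}=\mathsf{lose}$, and put $h_t=\Pr(D_t\cup D_{t+1}\mid\mathcal F_t)$. The events $D_t$ are disjoint, so

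$$\Pr(D_0)+\sum_{t\ge0}\mathbb E\,h_t=2\Pr(\mathsf{lose})\le2.\tag{2}$$

We will charge every deviation to this finite budget. Let $x^+$ denote the sum of the vectors submitted at time $t$, whether or not the certificates are valid.

**LEMMA 3.** *At a regular time $t$, either $\Pr(D_t\mid\mathcal F_t)\ge\sigma$, or for every agent $i$ and every $x\in\mathbb F^{2n}$,*

$$\Pr(x^+=x\mid\mathcal F_t,z_{i,t})\ge\sigma p^{-2n}.$$

PROOF. Let $H_j\subseteq M$ be the set of messages that $f_{j,t}$ copies under agent $j$'s current key.

In Setting I, every agent is locked and so forges no message under its current key. If some $H_j\ne M$, agent $j$ causes a loss with probability at least $\beta/|M|$. Otherwise take any $j\ne i$. With probability $\beta$ it has a blind reading and submits a uniform vector, independently of the other agents. This gives the second alternative.

In Setting II, at least $n-L+1\ge3$ agents are locked. If one of them has $|H_j|<\frac34|M|$, it causes a loss with probability at least $\beta(\frac14-\frac1n)\ge\sigma$. Otherwise choose two locked agents $j,j'$ different from $i$, and condition on the readings of all agents except these two. With probability $\beta^2p^{-2n}$, both readings are blind and their vectors have the sum needed to make $x^+=x$. Given this event, each of the two messages is uniform in $M$. Both are therefore copied with probability at least $1/2$. □

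Define $B=2np/(\sigma\beta\eta)$.

**LEMMA 4.** *At a regular time $t$, for every agent $i$,*

$$\Pr\big(W(f_{i,t+1})\ne\emptyset\mid\mathcal F_t\big)\le Bh_t/n,\tag{3}$$

$$\Pr(i\text{ lies at time }t+1\mid\mathcal F_t)\le h_t/\kappa.\tag{4}$$

PROOF. Under the first alternative of Lemma 3, both right-hand sides are at least $1$. Assume the second, and condition on $\mathcal F_t$ and $z_{i,t}$. This fixes $f=f_{i,t+1}$, while $x_i^+$ takes each value with probability at least $\sigma/p^2$. Since $s_t$ is not final, either $D_t$ occurs, or $s_{t+1}$ is working with key list $x^+$ and a counter $k^+$ determined by $s_t$.

Suppose $W(f)\neq\emptyset$. Consider a blind reading of agent $i$ at time $t+1$. By Lemma 2, the event $D_t\cup D_{t+1}$ has conditional probability at least $\sigma\beta\eta/(2p)=n/B$. Averaging over $z_{i,t}$ gives (3).

Agent $i$ can lie at time $t+1$ only if $f(z)$ is dishonest for some $z$ that is a display state or a working state with counter $k^+$. Suppose such a $z$ exists. By (★), there is a key for which the honest certificate of $z$ is valid and $f(z)$ is invalid. In every working state with counter $k^+$ in which agent $i$ has this key, it reads $z$ with probability at least $\mu$. Hence $D_t\cup D_{t+1}$ has conditional probability at least $\sigma\mu/p^2\ge\kappa$. Averaging gives (4). □

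### 4.4 Sound tests

**LEMMA 5.** *If the test is sound, then in either setting $\Pr(\mathsf{win},\,J=\infty)\le\theta^n/2$.*

PROOF. Let $N$ be the number of regular times at which someone lies. Count time $0$ separately. By (2) and (4),

$$\mathbb E N\le1+2n/\kappa.$$

An *attempt* is a maximal time interval during which the state is working with control state in $Q$. Consider an attempt starting at a regular time $t$, and condition on $\mathcal F_t$. Its *ideal version* uses the same starting state, policies and sensor randomness, but replaces every submitted certificate by the honest one.

We claim that the ideal version accepts with probability no greater than it rejects. Draw in advance, for each agent and round, the kind of reading and the message to be used if the reading is blind. Acceptance or rejection at round $r$ requires all readings in the first $r$ rounds to be blind. Condition on this event and on the vectors of all these messages. The keys in these rounds are then fixed, and the coins remain independent and fair. Each agent's readings are now functions of its own coins alone. So the letters of agents 1 and 2 follow strategies in the sense of Definition 2. Apply soundness at round $r$, average over the vectors, and sum over $r$. This proves the claim.

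Call the real attempt *spoiled* if it contains the time $J$, or a regular time with a lie. An unspoiled attempt consists of regular times without lies, so it coincides with its ideal version. Comparing the two versions once for acceptance and once for rejection gives

$$\Pr(\text{accepts}\mid\mathcal F_t)\le\Pr(\text{rejects}\mid\mathcal F_t)+2\Pr(\text{spoiled}\mid\mathcal F_t).$$

Attempts are disjoint, so at most $N+1$ are spoiled. At most one rejects. Summing over starting times, the expected number of accepting attempts that start at regular times is at most

$$1+2(\mathbb EN+1)\le5+4n/\kappa.$$

Winning with $J=\infty$ requires $K$ such attempts. Markov's inequality and the choice of $K$ finish the proof. □

**PROOF OF THEOREM 1, PART 2.** Use Setting I first. The event $J=t+1$ requires $t$ to be regular and some $W(f_{i,t+1})$ to be nonempty. By (3), $\Pr(J=t+1)\le B\,\mathbb Eh_t$.

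If $\Pr(J=0)>0$, some initial rule has a weak key. The initial keys are uniform, so Lemma 2 gives $\Pr(D_0)\ge\beta\eta/(2p)\ge1/B$. In all cases, then, $\Pr(J=0)\le B\Pr(D_0)$.

By (2), it follows that $\Pr(J<\infty)\le2B\Pr(\mathsf{lose})$. Together with Lemma 5,

$$\Pr(\mathsf{win})\le2B\big(1-\Pr(\mathsf{win})\big)+\tfrac12,\qquad\text{so}\qquad\Pr(\mathsf{win})\le1-\frac1{4B+2}.$$

Here $B\le8np|M|^2/\delta^2$, and $p$ and $|M|$ depend only on $n$. This gives the first bound in (1).

For the second bound, Appendix A uses Setting II to show that either the bound is trivial, or $L$ can be chosen so that

$$\Pr(J<\infty)=O(n^{11}\delta^{-6}\theta^n),\tag{5}$$

with an absolute implied constant. Adding the bound of Lemma 5 completes the proof. □

## 5. COMPLEXITY ANALYSIS

An algorithm *achieves ratio* $\lambda$ if it always outputs a number between $\lambda$ times the value and the value.

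### 5.1 Trusting the first observation

**PROPOSITION 6.** *For goal models and for discounted models, the ratio $\theta^n$ is achievable in polynomial time, together with a policy that guarantees it.*

PROOF. Compute an optimal deterministic stationary policy of the underlying MMDP, by graph search or linear programming. Its value $V^*$ is an upper bound on the team's value. Let each agent take its first reading to be $s_0$, simulate the MMDP policy from there, and play its own component of the resulting actions. Given any $s_0$, all first readings are correct with probability at least $\theta^n$. In that case determinism keeps every simulation correct forever. Rewards are nonnegative, so this policy earns at least $\theta^nV^*$, which is the number to output. □

### 5.2 Undiscounted case

We use the following form of the classical undecidability theorem for probabilistic automata ([4]; see [16, Theorem 1]). *For automata with one initial state and transition probabilities in $\{0,\frac12,1\}$, it is undecidable whether some word is accepted with probability greater than $\frac12$.*

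**THEOREM 7.** *Fix $n\ge2$ and a rational $\theta\in(1/2,1)$. No algorithm distinguishes $\theta$-observable goal models with $n$ agents and $V=1$ from those with $V\le\Gamma(n,\theta)$. In particular, no algorithm achieves a ratio greater than $\Gamma(n,\theta)$.*

PROOF. We turn an automaton into a test by a unanimity rule, as in [10, 4]. Player 1 writes one or more words, with a separator between words and an end marker after the last. The test runs the automaton afresh on each word, using player 2's coins. At the end marker, it accepts if all runs accepted, rejects if all runs rejected, and otherwise ends in $\mathsf{idle}$.

Suppose every word is accepted with probability at most $1/2$. Fixing player 1's coins fixes the words and the round of the end marker, if there is one. If the words have acceptance probabilities $\alpha_j$, then $\prod_j\alpha_j\le\prod_j(1-\alpha_j)$. Thus the test is sound, and Theorem 1 gives $V\le\Gamma(n,\theta)$.

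Suppose instead that some word has acceptance probability $\alpha>1/2$. Writing it $j$ times gives $\mathrm{rej}_r/\mathrm{acc}_r=((1-\alpha)/\alpha)^j$, which tends to $0$. Since $K$ does not depend on $j$, Theorem 1 gives $V=1$. □

Finite-horizon values can be computed by enumeration. Theorem 7 therefore also rules out any computable bound on the horizon needed for near-optimality.

The zeros in our sensors are necessary for Theorem 7 as stated.

**PROPOSITION 8.** *For positive $\theta$-observable goal models, deciding whether $V=1$ is in PSPACE.*

PROOF. Let $U$ be the set of states from which $\mathsf{win}$ is reachable. We show that $V=1$ exactly when one infinite word of joint actions keeps every possible initial state inside $U$.

Suppose such a word exists. The agents play a long prefix of it. Each then selects the possible initial state whose trajectory matches most of its readings. With probability tending to $1$, the true trajectory matches more than half of each agent's readings. A trajectory with a different endpoint differs from the true one at every time, so it then matches fewer than half. All agents thus identify the current state and can follow an agreed path to $\mathsf{win}$.

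Suppose no such word exists. Then every word of length $T=2^{|\mathcal S|}$ takes some possible initial state outside $U$. Otherwise a set of current states would repeat and yield an infinite word. Now fix a policy and a reading $z$. If all agents read $z$ for $T$ steps, they play one fixed word. By positivity, this event has probability bounded below from every initial state, independently of the policy. Hence $V<1$.

The condition can be checked by guessing $T$ joint actions one at a time while storing the set of current states. Savitch's theorem gives the claim. □

### 5.3 Discounted case

We use the NEXP-complete tiling problem [15, 1]. Its input is a set of tiles, horizontal and vertical compatibility relations, an origin tile, and an even integer $r$ in unary. It asks for a compatible tiling of the square of side $2^{r/2}$ with the given tile at the origin.

**THEOREM 9.** *Fix $n\ge2$, a rational $\theta\in(1/2,1)$, and a rational $\varepsilon$ with $0<\varepsilon<(1-\Gamma(n,\theta))/2$. With $\gamma$ given in binary, it is NEXP-hard to distinguish $V_\gamma\ge1-\varepsilon$ from $V_\gamma\le\Gamma(n,\theta)+\varepsilon$, even for positive $\theta$-observable models with $n$ agents.*

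PROOF. We adapt the consistency test of [1]. Each player's first $r$ coins name a cell, and its letter in round $r$ names a tile. Reading coordinates from the least significant bit, a test with $O(r)$ states tracks whether the two cells are equal, adjacent in a given direction, or both the origin. At round $r$ it rejects if equal cells have different tiles, if adjacent cells have incompatible tiles, or if both cells are the origin and the tile is wrong. Otherwise it accepts if both cells are the origin, and ends in $\mathsf{idle}$ if they are not.

Strategies that are never rejected describe one common valid tiling. So if there is no tiling, $\mathrm{rej}_r\ge4^{-r}\ge\mathrm{acc}_r$ for all strategies. The test is then sound, and $V_\gamma\le V\le\Gamma(n,\theta)$.

If a tiling exists, following it gives $\mathrm{rej}_r=0$ and $\mathrm{acc}_r=4^{-r}$. By Theorem 1, the team can win in expected time at most $T=K(r+2)(2/\delta)^{nr}4^r$. Choose $\gamma=1-\varepsilon/(2T)$, which has polynomially many bits. Since $\gamma^t\ge1-(1-\gamma)t$, we obtain $V_\gamma\ge1-\varepsilon/2$.

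Finally, make the model positive. With probability $\varepsilon'=\varepsilon(1-\gamma)/(2n)$, replace each reading by one that is correct with probability $\theta$ and uniform on $\mathcal S$ otherwise. The model remains $\theta$-observable. Under any policy, the two models can be coupled so that their states at time $t$ differ with probability at most $nt\varepsilon'$. Their discounted values therefore differ by at most $n\varepsilon'/(1-\gamma)=\varepsilon/2$. □

Since $\mathrm P\ne\mathrm{NEXP}$, no polynomial-time algorithm achieves a fixed ratio above $\Gamma(n,\theta)$ for discounted rewards.

## 6. DISCUSSION

First, the results bear on Corollary 6 of [2]. Read as a polynomial-space approximation result with $\gamma$ in the input, it would imply $\mathrm{PSPACE}=\mathrm{NEXP}$. Its method, which plans for $k$ steps and then credits the MMDP value, fails unconditionally when $k$ is independent of $\gamma$.

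To see this, apply Theorem 1 to the one-round test that accepts or rejects according to player 2's coin. The agents can remain safely idle for $k$ steps, and the MMDP then wins in $3K$ steps. The method reports at least $\gamma^{k+3K}$, which tends to $1$ with $\gamma$. The true value is at most $\Gamma(n,\theta)$. The single-agent identification argument needs the action sequence to be known, and a member of a team does not know its partners' actions.

Second, Theorem 7 is at the boundary in two parameters. With one agent the value is approximable [9], and with $\theta=1$ it is computable in polynomial time. Two agents and any positive error rate give undecidability, without correlated noise or sensors that depend on actions.

Last, these are worst-case results with specially designed sensors. They do not cover, for example, errors spread uniformly over all wrong states. We have not optimized the polynomial factor in (1). For two agents, we locate the best computable ratio only between $\theta^2$ and $1-c_2(1-\theta)^2$.

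## 7. CONCLUSION AND FUTURE WORK

Deterministic dynamics and nearly perfect sensors do not make infinite-horizon team planning decidable. The best computable guarantee is $\theta^n$ up to a polynomial factor, and a policy that uses one observation achieves $\theta^n$.

The main remaining question concerns positive models without discounting. Proposition 8 decides whether their value is $1$, but we do not know whether smaller values can be approximated. A positive answer may require a form of common learning [6] for states that move in response to the agents' private observations.

## 9. APPENDIX A

**PROOF OF (5).** For $2\le n<8$ we have $n^{11}\theta^n>1$, so the second bound in (1) is trivial. Assume $n\ge8$ and use Setting II. Since $p\le6n^3$ and $\beta\ge\delta/2$,

$$1\le B=16n^2p/\beta^3\le768\,n^5\delta^{-3}.$$

By Lemma 2, the fraction of weak keys of any rule is at most $nd/p\le1/n$.

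*Choice of $L$.* Put

$$\tau=1-\beta+\beta\eta=1-\delta(1-1/n)^2.$$

Then $\frac12<\tau<1$ and $\tau\le\theta(1+2/n)$, so $\tau^n\le e^2\theta^n$. Let $L$ be the largest integer such that

$$B\tau^{\,n-1-L}\le\tfrac12.\tag{6}$$

Since $B\ge1$, we have $L\le n-2$. By maximality,

$$\tau^L<2B\tau^{n-2}\le8e^2B\theta^n.\tag{7}$$

If $L\le0$, then (7) gives $8e^2B\theta^n>1$, and the second bound in (1) is again trivial for a suitable absolute $C$. We may therefore assume $1\le L\le n-2$.

*A potential.* Define

$$G_t=\begin{cases}\tau^{-\min(\ell_t,L)}&\text{if }t\le J\text{ and }\ell_t\ge1,\\0&\text{otherwise.}\end{cases}$$

Then $G_J=\tau^{-L}$ when $J<\infty$, and $G_{t+1}=0$ unless $t$ is regular. We claim that at a regular time $t$, for every agent $i$,

$$\mathbb E[G_{t+1}\mid\mathcal F_t,z_{i,t}]\le\tau^{\,n-1-\ell_t-L}+6n.\tag{8}$$

Call an agent *fresh* if at time $t$ it receives a blind reading and submits it unchanged.

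First consider the event that no agent other than $i$ is fresh. For $G_{t+1}$ to be positive, all certificates must be valid. So every locked agent other than $i$ must either receive a reading that is not blind, or forge. Each does so with probability at most $\tau$, independently, and there are at least $n-1-\ell_t$ of them. Since $G_{t+1}\le\tau^{-L}$, this event contributes at most the first term of (8).

Next fix $j\ne i$, and condition on the time-$t$ readings of all agents except $j$. This fixes the sum $y^*$ of their submitted vectors and their next rules. Suppose $j$'s reading is blind, with vector $y$. Let $X$ be the number of agents $j'\ne j$ whose key in the list $y^*+y$ lies in $W(f_{j',t+1})$. Since $y$ is uniform, $X$ is a sum of independent indicators, each of mean at most $1/n$. If $j$ is fresh, then $\ell_{t+1}\le1+X$, so $G_{t+1}\le2^{1+X}$. The event that $j$ is fresh therefore contributes at most

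$$\mathbb E\,2^{1+X}\le2(1+1/n)^n<6.$$

Summing over $j$ proves (8).

*Summing over time.* If $G_{t+1}>0$, then $W(f_{i,t+1})\ne\emptyset$ for some $i$. For each $i$, this event is determined by $\mathcal F_t$ and $z_{i,t}$. Combining (3), (8) and (6), at regular times we get

$$\mathbb E[G_{t+1}\mid\mathcal F_t]\le Bh_t\big(\tau^{\,n-1-\ell_t-L}+6n\big)\le h_t\big(\tfrac12\tau^{-\ell_t}+6nB\big)\le\tfrac12G_t+7nB\,h_t.$$

The last step uses $h_t\le1$ and $\tau^{-\ell_t}\le1+G_t$. The final bound also holds at other times, where $G_{t+1}=0$.

The initial keys are independent and uniform, so $\mathbb EG_0\le(1+1/n)^n<3$. By (2), each finite sum $S_T=\sum_{t\le T}\mathbb EG_t$ satisfies

$$S_T\le3+\tfrac12S_T+14nB,$$

and hence $S_T\le34nB$. Since $\tau^{-L}\Pr(J\le T)\le S_T$ for every $T$, inequality (7) gives

$$\Pr(J<\infty)\le34nB\,\tau^L\le272\,e^2\,nB^2\theta^n=O(n^{11}\delta^{-6}\theta^n).\qquad\square$$
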